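# Counting Newton Steps in Methods of Multipliers: Separate versus Common Stepsizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds the total number of Newton steps taken by methods of multipliers whose subproblems are started from the previous primal iterate. With a separate, explicitly given stepsize for each constraint, the quadratic, cubic and exponential methods need only one Newton step per multiplier update. Consider a convex quadratically constrained or semidefinite program of constraint dimension $m$, with a known bound $U$ on its data and on some solution. Applied to a small perturbation of this program, each method finds an $\epsilon$-feasible, $\epsilon$-optimal point in $O(m\log^2(2mU/\epsilon))$ Newton steps, in exact arithmetic. No barrier term, feasible starting point or constraint qualification is required. With a common stepsize, the exponential method has no such bound. We construct linear programs of size polynomial in $r$ on which, from the standard starting point, it needs more than $2^r$ Newton steps, however the stepsizes are chosen. This lower bound assumes line search steps of length at most $2^r$ and a gradient stopping test whose tolerance is tied to the stepsizes.

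## 1 Introduction

We study the cost of solving the convex program

$$\min\ f(x)\qquad \text{S.T.}\quad g_i(x)\le 0,\quad i=1,\dots,m, \tag{1}$$

by a method of multipliers. A leading example is the exponential method [19]:

$$x^k\approx\operatorname*{arg\,min}_{x\in\mathbb R^n}\ \phi_k(x),\qquad \phi_k(x)=f(x)+\sum_{i=1}^m\frac{p_i^{k-1}}{c_{k,i}}\,e^{c_{k,i}g_i(x)}, \tag{2}$$

$$p_i^k=p_i^{k-1}e^{c_{k,i}g_i(x^k)},\qquad i=1,\dots,m. \tag{3}$$

The stepsizes $c_{k,i}>0$ are called *common* if $c_{k,i}=c_k$ for all $i$, and *separate* otherwise.

Eckstein [7] proved that, for common stepsizes and a wide class of Bregman kernels, the minimization of $\phi_k$ may be stopped by a test on its gradient. He suggested Newton's method with an Armijo line search, started from $x^{k-1}$, as the inner solver. He argued informally that this starting point should eventually be nearly optimal, and remarked that separate stepsizes would be preferable in practice.

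That analysis does not say how much work the method requires. Smooth augmented Lagrangians are attractive because Newton's method applies to them. One would therefore like a guarantee of the kind known for interior point methods [15]: a number of Newton steps polynomial in the dimension and in the *logarithms* of the accuracy and the data. The difficulty is that small stepsizes lead to many subproblems, while large ones spoil the warm start.

This paper shows that the stepsize structure matters for this question.

- **Separate stepsizes.** Take $c_{k,i}=\gamma_kp_i^{k-1}$, with $\gamma_k$ growing at a suitable geometric rate. One full Newton step per update then gives a polynomial bound for convex quadratically constrained programs, given an a priori bound on the data and on a solution (Proposition 3.4 and Corollary 3.5). The proof also covers the quadratic and cubic methods, and semidefinite constraints (Proposition 5.1).

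- **A common stepsize.** There are linear programs on which the exponential method, started from $x^0=0$ and $p^0=\mathbf 1$, takes exponentially many warm-started Newton steps for every sequence $\{c_k\}$ (Proposition 4.1). The sequence may be chosen with full knowledge of the instance. The step lengths and subproblem errors are restricted by (13) and (14) below.

Much of the complexity theory for multiplier methods concerns first-order inner solvers and gives bounds polynomial in $1/\epsilon$; see [18, 20]. Laude [11] studies path-following with Newton's method for Bregman proximal augmented Lagrangians. Pougkakiotis and Gondzio [17] obtain a polynomial bound by combining the proximal method of multipliers with a logarithmic barrier.

The rescaling used here is due to Matioli and Gonzaga [13] and Polyak [16], who relate it to affine scaling in the dual space. It differs from the rule $c_{k,i}\propto1/p_i^{k-1}$ of [3, 19]. The closest bounds are those for short-step primal-dual affine scaling in linear, quadratic and semidefinite programming [6, 14]. These also contain a squared logarithm, and they keep strictly feasible primal-dual pairs near the central path. Our primal iterates need not be feasible. The analysis instead combines local norms as in [15] with a proximal inequality for the logarithmic kernel, a kernel used for example in [8]. We know of no earlier polynomial bound on the Newton steps of these three methods for quadratic or semidefinite constraints. The bound does not match the $O(\sqrt m\log(1/\epsilon))$ of interior point methods.

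The lower bound uses the known identification of the multipliers with points on a penalty trajectory [5, 10]. Exponentially complicated piecewise linear regularization paths appear in [9, 12]. Central paths with exponential curvature appear in [1], where the data need exponentially many bits. Here, a smooth trajectory with polynomial-size data is made to carry out repeated complex squaring, and further constraints prevent the method from skipping its turns.

Section 2 collects background material. Section 3 analyzes separate stepsizes, and Section 4 a common stepsize. Section 5 extends Section 3 to semidefinite constraints.

## 2 Theoretical Background

Let $L(x,p)=f(x)+\langle p,g(x)\rangle$, and let $f^*$ be the optimal value of (1). If $(x^*,p^*)$ is a KKT pair, then $f^*\le L(x,p^*)$ for every $x$. Logarithms are natural, and $\mathbf 1$ is the vector of ones.

### 2.1 Rescaled Penalties

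Given a scalar $\gamma_k>0$ and $p^{k-1}>0$, consider

$$\phi_k(x)=f(x)+\frac1{\gamma_k}\sum_{i=1}^m\psi\big(\gamma_kp_i^{k-1}g_i(x)\big), \tag{4}$$

with the multiplier update

$$p_i^k=p_i^{k-1}\psi'(u_i^k),\qquad u_i^k=\gamma_kp_i^{k-1}g_i(x^k). \tag{5}$$

**Assumption 2.1** *The function $\psi:\mathbb R\to\mathbb R$ is convex, nondecreasing and differentiable. On $[-1/10,1/10]$ it is three times continuously differentiable with $|\psi'''|\le3$, and $\psi'(0)=\psi''(0)=1$.*

The three Bregman methods given as examples in [7] take this form with the following stepsizes.

| Method | $\psi(u)$ | $c_{k,i}$ |
|---|---|---|
| exponential | $e^u$ | $\gamma_kp_i^{k-1}$ |
| cubic | $\frac23\max\{0,1+u/2\}^3$ | $\frac12\gamma_k(p_i^{k-1})^{3/2}$ |
| quadratic | $\frac12\max\{0,1+u\}^2$ | $\gamma_k(p_i^{k-1})^2$ |

For $|u|\le1/10$, Taylor's theorem gives $|\psi''(u)-1|\le3|u|$ and $|\psi'(u)-1-u|\le\frac32u^2$. Hence $|\psi'(u)-1|\le1.15|u|$, and

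$$u(\psi'(u)-1)\ge\tfrac12u^2,\qquad \frac1{\psi'(u)}\le1-u+3u^2,\qquad \log\psi'(u)\le u\psi'(u)+u^2. \tag{6}$$

### 2.2 The Exponential Method for Linear Programs

Suppose $f$ is linear, $g(x)=Ax-b$, $p^0=\mathbf 1$, and the stepsizes are common. Define

$$s_k=\sum_{j=1}^kc_j,\qquad z^k=\sum_{j=1}^kc_jx^j,\qquad F_s(z)=f(z)+\sum_{i=1}^me^{(Az-sb)_i}.$$

The *ergodic* iterate is $z^k/s_k$. However the points $x^j$ are chosen, (3) gives

$$p_i^k=e^{(Az^k-s_kb)_i},\qquad \nabla\phi_k(x^k)=\nabla f+A^\top p^k=\nabla F_{s_k}(z^k). \tag{7}$$

We will also need a fact about weighted least squares.

**Lemma 2.2** [2] *Let $B$ have full column rank and let all $w_i>0$. The minimizer of $\sum_iw_i(B\xi-\beta)_i^2$ is a convex combination of the solutions of the nonsingular square subsystems of $B\xi=\beta$.*

## 3 Algorithm and Complexity Analysis for Separate Stepsizes

We first treat strongly convex objectives. The modulus enters the bound only through its logarithm, so Corollary 3.5 can remove this restriction.

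*Throughout this section up to Proposition 3.4, $f,g_1,\dots,g_m$ are convex polynomials of degree at most two. We assume that a KKT pair $(x^*,p^*)$ exists and that a number $U\ge1$ is known such that*

$$|f(x)|,\ |g_i(x)|\le U(1+\|x\|^2)\quad\text{for all }x\text{ and }i, \tag{8}$$

$$\nabla^2f\succeq U^{-1}I,\qquad\|x^*\|\le U,\qquad p^*\le U\mathbf 1. \tag{9}$$

Evaluating (8) at opposite unit vectors, and then at infinity, shows that each of these functions has gradient of norm at most $2U$ at the origin and Hessian of norm at most $2U$.

**Algorithm 3.1** *Let $\psi$ satisfy Assumption 2.1 and choose $\epsilon,\theta\in(0,1]$. Set*

$$\ell=1+\log\frac{mU}{\epsilon},\qquad\alpha=\frac{\theta}{m\ell},\qquad\gamma_k=\theta(mU)^{-8}(1+\alpha)^{k-1}.$$

*Let $K$ be the least integer with $\gamma_{K+1}\ge8U/\epsilon^2$. Take $p^0=U\mathbf 1$, and let $x^0$ minimize the quadratic function $L(\cdot,p^0)$. For $k=1,\dots,K$, with $\phi_k$ as in (4), set*

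$$x^k=x^{k-1}-\nabla^2\phi_k(x^{k-1})^{-1}\nabla\phi_k(x^{k-1})$$

*and compute $p^k$ from (5).*

The analysis has three parts:

- A Newton step is accurate if the preceding relative change in the multipliers was small.
- The squares of these relative changes are controlled by the increase in the Lagrangian.
- A logarithmic potential bounds the weighted total of those increases.

To measure accuracy at a pair $(x^k,p^k)$ with $p^k>0$, put $\gamma=\gamma_{k+1}$ and

$$v_i=\gamma p_i^kg_i(x^k),\quad a_i=\gamma p_i^k\nabla g_i(x^k),\quad Q_i=\gamma p_i^k\nabla^2g_i,\quad Q_0=\gamma\nabla^2f,\quad y=\gamma\nabla_xL(x^k,p^k).$$

The positive definite matrix $M_k=Q_0+\sum_{i=1}^m(Q_i+a_ia_i^\top)$ defines a norm $\|d\|_k=\langle d,M_kd\rangle^{1/2}$, with dual norm $\|\cdot\|_k^*$. Let

$$\lambda_k=\|y\|_k^*,\qquad\delta_k=\lambda_k+\|v\|,\qquad\Delta_k=f^*-L(x^k,p^k).$$

In this section, $C$ and the constants in $O(\cdot)$ are absolute, and $C$ may change from line to line.

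**Lemma 3.2** *There is an absolute constant $\bar\delta\in(0,1/60)$ with the following property. If $p^{k-1}>0$ and $\delta_{k-1}\le\bar\delta$, then iteration $k$ is well defined, $p^k>0$, and*

(i) $\|u^k\|\le6\delta_{k-1}$;

(ii) $\lambda_k\le C\delta_{k-1}^2$ *and* $\delta_k\le\lambda_k+3\|u^k\|$;

(iii) $\gamma_k(\Delta_{k-1}-\Delta_k)\ge\frac12\|u^k\|^2-4\lambda_{k-1}\delta_{k-1}$.

**Proof.** Use the quantities attached to $(x^{k-1},p^{k-1})$, and abbreviate $\delta=\delta_{k-1}$, $M=M_{k-1}$ and $|d|=\|d\|_{k-1}$. Define

$$\Phi(d)=\gamma_k\phi_k(x^{k-1}+d),\qquad u_i(d)=v_i+\langle a_i,d\rangle+\tfrac12\langle d,Q_id\rangle .$$

Suppose $|d|\le4\delta$. Then $\|u(d)\|\le\delta+|d|+\frac12|d|^2\le6\delta<1/10$. For every $w$, the Cauchy–Schwarz inequality gives

$$\sum_{i=1}^m\langle Q_id,w\rangle^2\le\sum_{i=1}^m\langle d,Q_id\rangle\langle w,Q_iw\rangle\le|d|^2|w|^2 .$$

Consequently, whenever $\sigma_i,\tau_i=1+O(\delta)$, the matrix

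$$Q_0+\sum_{i=1}^m\sigma_iQ_i+\sum_{i=1}^m\tau_i(a_i+Q_id)(a_i+Q_id)^\top \tag{10}$$

lies between $(1-C\delta)M$ and $(1+C\delta)M$. We take $\bar\delta$ small enough that $C\delta\le1/2$. The Hessian $\nabla^2\Phi(d)$ has the form (10), with $\sigma_i=\psi'(u_i(d))$ and $\tau_i=\psi''(u_i(d))$.

The vector $\nabla\Phi(0)=y+\sum_i(\psi'(v_i)-1)a_i$ has dual norm at most $\lambda_{k-1}+1.15\|v\|\le2\delta$. Since $\nabla^2\Phi(0)\succeq M/2$, the Newton step $d$ exists and satisfies $|d|\le4\delta$. This proves (i) and $p^k>0$.

Next,

$$\gamma_k\nabla_xL(x^k,p^k)=\nabla\Phi(d)=\int_0^1\big(\nabla^2\Phi(td)-\nabla^2\Phi(0)\big)d\;dt$$

has dual norm at most $C\delta^2$. The matrix $M_k$ dominates (10) with $\sigma_i=\psi'(u_i^k)$ and $\tau_i=\sigma_i^2$, so $M_k\succeq M/2$. As $\gamma_{k+1}\le2\gamma_k$, we obtain $\lambda_k\le C\delta^2$. The new vector $v$ has entries $(1+\alpha)\psi'(u_i^k)u_i^k$, which completes (ii).

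Finally, convexity and (6) give

$$\gamma_k\big[L(x^k,p^{k-1})-L(x^{k-1},p^{k-1})\big]\ge\langle y,d\rangle\ge-4\lambda_{k-1}\delta,$$

$$\gamma_k\big[L(x^k,p^k)-L(x^k,p^{k-1})\big]=\sum_iu_i^k\big(\psi'(u_i^k)-1\big)\ge\tfrac12\|u^k\|^2 .$$

Their sum is (iii). □

The next lemma controls the error term $\langle y,x^*-x^k\rangle$. In [7], the corresponding term is handled by weighting the stopping test with $\|x^k\|$. In the local norm, no weight is needed.

**Lemma 3.3** *If $p^k>0$ and $\lambda_k\le1/4$, then*

$$\frac{\gamma_{k+1}}{8U}\|x^k-x^*\|^2\le\gamma_{k+1}\Delta_k+\lambda_k\delta_k .$$

**Proof.** Put $e=x^*-x^k$ and $\sigma_i=-\gamma_{k+1}p_i^kg_i(x^*)\ge0$, and let

$$W=\sum_{i=1}^m\sigma_i+\tfrac12\sum_{i=0}^m\langle e,Q_ie\rangle .$$

Expanding the quadratic functions about $x^k$ gives

$$\gamma_{k+1}\Delta_k=W+\langle y,e\rangle,\qquad\langle a_i,e\rangle=-v_i-\sigma_i-\tfrac12\langle e,Q_ie\rangle .$$

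The second identity implies $\|e\|_k\le\sqrt{2W}+W+\|v\|$. Using $\lambda_k\sqrt{2W}\le W/2+\lambda_k^2$, we find

$$\gamma_{k+1}\Delta_k\ge W-\lambda_k\|e\|_k\ge W/4-\lambda_k\delta_k.$$

The result follows because $W\ge\gamma_{k+1}\|e\|^2/(2U)$ by (9). □

We can now prove the first main result.

**Proposition 3.4** *There is an absolute constant $\theta>0$ such that, under (8) and (9), Algorithm 3.1 is well defined and*

$$\|x^k-x^*\|^2\le8U/\gamma_{k+1},\qquad k=1,\dots,K.$$

*In particular, $\|x^K-x^*\|\le\epsilon$ after $K=O(m\ell^2)$ Newton steps.*

**Proof.** From the definition of $K$,

$$\log\frac{\gamma_K}{\gamma_1}\le9\ell+\log\frac1\theta,\qquad K\le1+\frac{2m\ell}\theta\Big(9\ell+\log\frac1\theta\Big). \tag{11}$$

Strong convexity gives $\|x^0\|\le U\|\nabla_xL(0,p^0)\|\le4mU^3$. Thus $|f(x^0)|$ and $|g_i(x^0)|$ are at most $17m^2U^7$, and

$$\lambda_0=0,\qquad\delta_0\le17\theta,\qquad\gamma_1\Delta_0\le36\theta .$$

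We will choose a small absolute constant $\eta\le\bar\delta$, and then $\theta\le\eta/17$. The constants $C$ below depend on neither. We show by induction that $\sum_{j=0}^k\delta_j^2\le\eta^2$ for $k\le K$. This holds for $k=0$.

Suppose it holds for $k-1$. Lemma 3.2 applies to iterations $1,\dots,k$ and gives

$$\sum_{j=1}^k\|u^j\|^2\le36\eta^2,\qquad\sum_{j=0}^k\lambda_j\le C\eta^2,\qquad E:=\sum_{j=0}^k\lambda_j\delta_j\le C\eta^3 .$$

For small $\eta$, we therefore have $3\sum_{j\le k}\|u^j\|^2\le1/2$, $\lambda_j\le1/4$, $E\le1/8$ and $36\theta\le1/2$.

*Step 1: a lower bound on the multipliers.* By Lemma 3.2(iii), $\Delta_j\le\Delta_0+4E/\gamma_1\le1/\gamma_1$ for $j\le k$. Lemma 3.3 then gives $\|x^j-x^*\|^2\le9U/\gamma_1$, so $|g_i(x^j)|\le21U^3/\gamma_1$. From (5) and (6),

$$\frac1{p_i^j}\le\frac{1+3\|u^j\|^2}{p_i^{j-1}}-\gamma_jg_i(x^j). \tag{12}$$

Iterating yields $p_i^0/p_i^j\le2+42KU^4\gamma_K/\gamma_1$. Hence, by (11),

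$$\log(p_i^0/p_i^j)\le B:=C\big(\ell+\log(1/\theta)\big),\qquad j\le k.$$

*Step 2: the weighted sum of the gaps.* Let $R_j=\sum_ip_i^*/p_i^j$ and $\bar R=\max_{0\le j\le k}R_j$, and note that $R_0\le m$. Since $f^*\le L(x^j,p^*)$, we have $\Delta_j\le\langle p^*-p^j,g(x^j)\rangle$. Bound the term in $p^*$ by (12), and the term in $p^j$ by the last inequality of (6). This gives

$$\gamma_j\Delta_j\le R_{j-1}-R_j+\sum_i\log\frac{p_i^{j-1}}{p_i^j}+\|u^j\|^2(3R_{j-1}+1).$$

Summing up to any $l\le k$,

$$R_l+\sum_{j=1}^l\gamma_j\Delta_j\le m+mB+\tfrac12\bar R+\tfrac16 .$$

By Lemma 3.3, the sum on the left is at least $-E$. Maximizing over $l$ gives $\bar R\le2(m+mB+1)$. Taking $l=k$ then gives

$$\alpha\sum_{j=1}^k\gamma_j\Delta_j\le C\theta\big(1+\log(1/\theta)\big).$$

*Step 3: closing the induction.* Summation by parts shows that

$$\sum_{j=1}^k\gamma_j(\Delta_{j-1}-\Delta_j)=\gamma_1\Delta_0-\gamma_{k+1}\Delta_k+\alpha\sum_{j=1}^k\gamma_j\Delta_j .$$

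Combining this identity with Step 2 and Lemmas 3.2(iii) and 3.3,

$$\frac12\sum_{j=1}^k\|u^j\|^2+\frac{\gamma_{k+1}}{8U}\|x^k-x^*\|^2\le C\theta\big(1+\log(1/\theta)\big)+5E .$$

By Lemma 3.2(ii), it follows that

$$\sum_{j=0}^k\delta_j^2\le\delta_0^2+18\sum_{j=1}^k\|u^j\|^2+2E\le C\theta\big(1+\log(1/\theta)\big)+C\eta^3 .$$

Choose $\eta$ so that $C\eta^3\le\eta^2/2$. Then choose $\theta$ so that the right side of the last display is at most $\eta^2$, and that of the preceding display is at most $1$. This completes the induction and proves the distance estimate. The bound on $K$ follows from (11). □

For the exponential method, the proof shows that $|c_{k,i}g_i(x^{k-1})|\le\eta$ at every warm start, beginning with the first.

**Corollary 3.5** *Let $f,g_1,\dots,g_m$ be convex polynomials of degree at most two satisfying (8). Suppose (1) has a solution $\bar x$ with $\|\bar x\|\le U$, and let $\epsilon\in(0,1]$. Apply Algorithm 3.1, with $\theta$ as in Proposition 3.4, to*

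$$\tilde f(x)=f(x)+\frac{\epsilon}{2U^2}\|x\|^2,\qquad\tilde g_i(x)=g_i(x)-\frac\epsilon2,$$

*using the bound $12U^4/\epsilon^2$ and the accuracy $\epsilon^2/(32U^4)$. After $O(m\log^2(2mU/\epsilon))$ Newton steps, the last iterate satisfies $f(x^K)\le f^*+\epsilon$ and $g(x^K)\le\epsilon\mathbf 1$.*

**Proof.** The perturbed objective is strongly convex with modulus $\epsilon/U^2$, and $\bar x$ satisfies the perturbed constraints with margin $\epsilon/2$. Hence the perturbed problem has a KKT pair $(\tilde x,\tilde p)$. We have

$$\tilde f(\bar x)\le3U^3,\qquad\tilde f(x)\ge-U-2U\|x\|+\frac\epsilon{2U^2}\|x\|^2\ge-U-\frac{2U^4}\epsilon .$$

These bounds give $\|\tilde x\|\le6U^3/\epsilon$ and

$$\sum_i\tilde p_i\le\frac2\epsilon\big(\tilde f(\bar x)-\tilde f(\tilde x)\big)\le\frac{12U^4}{\epsilon^2}.$$

Thus Proposition 3.4 applies. Moreover, $f(\tilde x)\le f^*+\epsilon/2$ and $g_i(\tilde x)\le\epsilon/2$. Within distance $1$ of $\tilde x$, these functions have Lipschitz constant at most $16U^4/\epsilon$, and the conclusion follows. □

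The corollary includes linear programs, and does not require (1) to have Lagrange multipliers.

## 4 Behavior with a Common Stepsize

We now return to (2)–(3) with $c_{k,i}=c_k$. Let $r$ be a large integer and $N=2^r$. In this section, a *Newton step* is any move

$$x\ \mapsto\ x-t\big(\nabla^2\phi_k(x)+\mu I\big)^{-1}\nabla\phi_k(x),\qquad0\le t\le N,\quad\mu\ge0. \tag{13}$$

This includes Newton's method with Armijo backtracking, as well as exact Euclidean trust region and cubic regularization steps.

Subproblem solutions must satisfy

$$\|\nabla\phi_k(x^k)\|\le N\min\{1,c_k,c_{k+1}\}. \tag{14}$$

The criterion of [7] implies $\|\nabla\phi_k(x^k)\|\le\epsilon_k/\beta$, where $\beta$ and $\epsilon_k$ are its parameters. It therefore implies (14) whenever $\epsilon_k\le N\beta\min\{1,\inf_jc_j\}$. Condition (14) itself allows arbitrarily small and arbitrarily large stepsizes.

**Proposition 4.1** *For every sufficiently large $r$, there is a solvable linear program with $O(r)$ variables and constraints, and integer coefficients of $O(r^3)$ bits, with the following property. Let $x^0=0$ and $p^0=\mathbf 1$, let $c_1,c_2,\dots$ be any positive common stepsizes, and suppose (3) and (14) hold for $k=1,\dots,K$. Assume either of the following:*

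(a) *Each $x^k$ is obtained from $x^{k-1}$ by steps of the form (13), and at most $N$ such steps are taken in total.*

(b) *The inner solver is arbitrary, $x^k\ne x^{k-1}$ for at most $N$ indices $k\le K$, and $p_i^{k-1}e^{c_kg_i(x^{k-1})}\le\exp(3N^2)$ for all $i$ and all $k\le K$.*

*Then, for $k=1,\dots,K$, both $x^k$ and the ergodic iterate violate a constraint by at least $1/4$, and $p^k$ is at distance at least $3$ from every dual solution.*

Case (b) says that any solver must face either exponentially many subproblems or a warm start at which a trial multiplier is doubly exponentially large.

We first build a program whose trajectory winds exponentially often around a circle. We then show that (a) implies (b), and finally that (b) limits each move to less than a quarter turn. Below, $o(1)$ refers to $r\to\infty$, uniformly over all runs of the method.

### 4.1 The Linear Program

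Set $d=3r+1$, $D=2d+2$, $\omega=2^{-r^2}$ and $\Lambda=N^6$. For $s\in[0,1]$, define the complex numbers

$$\zeta_0(s)=1+\mathrm i\,e^s/N^2,\qquad\zeta_l(s)=\zeta_{l-1}(s)^2,\quad l=1,\dots,d.$$

Let $\vartheta(s)=2Ne^s$. Since $2^d=2N^3$, we have $|\zeta_l|=1+o(1)$ for all $l$, and

$$\zeta_d=e^{\mathrm i\vartheta}(1+o(1)),\qquad\zeta_d'=\mathrm i\vartheta'\zeta_d/\zeta_0=\mathrm i\vartheta'e^{\mathrm i\vartheta}(1+o(1)). \tag{15}$$

Encode these numbers by

$$X_{2l+1}=1+\tfrac1{100}\operatorname{Re}\zeta_l,\qquad X_{2l+2}=1+\tfrac1{100}\operatorname{Im}\zeta_l .$$

Then $X_j\in[0.98,1.02]$ and $X_j=P_j(e^s,X_1,\dots,X_{j-1})$. Here $P_1=1+\frac1{100}$, $P_2=1+e^s/(100N^2)$, and, for $l\ge1$,

$$P_{2l+1}=1+100(X_{2l-1}-1)^2-100(X_{2l}-1)^2,\qquad P_{2l+2}=1+200(X_{2l-1}-1)(X_{2l}-1).$$

Each $P_j$ is a sum of at most five monomials $\kappa\,e^{\nu_0s}\prod_{1\le l<j}X_l^{\nu_l}$, of degree at most two and with $|\kappa|\le201$.

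The program has variables $x_0,\dots,x_{D+1}$. It minimizes $-\omega x_0-12x_{D+1}$ subject to

$$x_0\le0,\qquad(2j+1)x_0+x_j\le0\quad(j=1,\dots,D), \tag{16}$$

$$2jx_0+\nu_0+\sum_{1\le l<j}\nu_lx_l-\omega\kappa x_j\le0\quad(\text{each monomial of each }P_j), \tag{17}$$

$$\Lambda\Big(\pm100x_j+\frac3{2r^2}x_0\Big)\le0\quad(j=D-1,D), \tag{18}$$

$$\Lambda(x_0+1)\le0, \tag{19}$$

$$x_{D+1}\le0,\qquad x_{D+1}+1\le0. \tag{20}$$

Constraints (16)–(17) carry out the computation, (18)–(19) punish long steps, and (20) records progress. The constraint matrix has full column rank. An optimal point is $x_0=x_{D+1}=-1$, with all other coordinates zero.

The program in Proposition 4.1 is obtained by substituting $\Theta x$ for $x$, where $\Theta=100r^2N^2\omega^{-2D-2}$. This makes all coefficients integers of $O(r^3)$ bits. It preserves the multipliers, the constraint values and the form of (13), and multiplies gradients by $\Theta$.

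We work with the unscaled program (16)–(20). For it, (14) implies

$$\|y^k\|\le\omega^{2D+2}\min\{1,c_k,c_{k+1}\},\qquad y^k:=\nabla\phi_k(x^k). \tag{21}$$

### 4.2 The Trajectory

Write $\vartheta_k=2Ne^{s_k}$ and $Z(z)=100(z_{D-1}+\mathrm iz_D)$.

**Lemma 4.2** *Suppose $1\le k\le K$ and $s_k\le1$. Then*

$$|Z(z^k)-e^{\mathrm i\vartheta_k}|\le0.01,\qquad z_0^k=\log\omega+o(1).$$

*If also $k\ge2$, then $z_0^k-z_0^{k-1}=o(1)\,c_k$ and*

$$\big|Z(z^k-z^{k-1})-(e^{\mathrm i\vartheta_k}-e^{\mathrm i\vartheta_{k-1}})\big|\le0.02\,(\vartheta_k-\vartheta_{k-1}).$$

**Proof.** The last coordinate separates from the others in $F_s$, so we omit it. Let

$$\hat z(s)=(\log\omega,\log X_1(s),\dots,\log X_D(s)),$$

and consider the tube of pairs $(z,s)$ with $s\in[0,1]$ and $\|z-\hat z(s)\|_\infty\le\sqrt\omega$. Put $\xi=z_0-\log\omega$. Differentiation gives

$$\omega^{-2j-1}\partial_jF_s(z)=H_j(z,s)+E_j(z,s),\qquad j=0,\dots,D,$$

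with main terms

$$H_0=e^\xi-1,\qquad H_j=e^{(2j+1)\xi+z_j}-e^{2j\xi}P_j(e^s,e^{z_1},\dots,e^{z_{j-1}}).$$

The remainder $E_j$ has three sources.

- The monomials of $P_j$ carry factors $e^{-\omega\kappa z_j}=1+O(\omega)$.
- Rows of (16)–(17) with index $l>j$ contribute. Their exponentials are $O(\omega^{2l})$.
- Rows (18)–(19) contribute. Since $\frac32\log2>1.03$, their exponents on the tube are at most $-\Lambda/50$. Their contributions, including first derivatives, are $O(\Lambda^2\omega^{-2D-1}e^{-\Lambda/50})=O(\omega)$.

Let $\Gamma=r^3$. For large $r$, it follows that $|E_j|$ plus the absolute values of its first partial derivatives is at most $\Gamma\omega$ on the tube.

The function $H_j$ vanishes at $(\hat z(s),s)$, depends only on $z_0,\dots,z_j$ and $s$, and has $\partial_jH_j\ge1/2$ on the tube. The absolute values of its first and second partial derivatives sum to $O(r^2)\le\Gamma$ there.

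Fix $s\in[0,1]$ and a vector $y$ with $\|y\|\le\omega^{2D+2}$. Minimize $F_s(z)-\langle y,z\rangle$ over the box

$$|z_j-\hat z_j(s)|\le\rho_j:=(8\Gamma)^{j+1}\omega,\qquad j=0,\dots,D.$$

This box lies in the tube, because $\rho_D=r^{O(r)}\omega$. Set $\rho_{-1}=\omega$. On the upper face for coordinate $j$, the $j$th partial derivative of the minimand, divided by $\omega^{2j+1}$, is at least

$$\tfrac12\rho_j-\Gamma\rho_{j-1}-\Gamma\omega-\omega>0 .$$

On the lower face it is negative, by the same estimate. The minimizer is therefore interior. By strict convexity, it is the unique solution of $\nabla F_s(z)=y$ in the whole space. By (7) and (21), $(z^k,s_k)$ lies in the tube.

Now let $k\ge2$. On $[s_{k-1},s_k]$, let $y(s)$ interpolate linearly between $y^{k-1}$ and $y^k$. By (21), $\|y(s)\|\le\omega^{2D+2}$ and $\|y'(s)\|\le2\omega^{2D+2}$. The solution $z(s)$ of $\nabla F_s(z)=y(s)$ stays in the tube and joins $z^{k-1}$ to $z^k$. It is continuously differentiable by the implicit function theorem.

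The matrix $J=\partial_zH(\hat z(s),s)$ is triangular, with diagonal entries at least $1/2$ and absolute row sums at most $\Gamma$. Thus $\|J^{-1}\|_\infty=r^{O(r)}$. The derivatives of the two curves satisfy

$$J\hat z'=-\partial_sH(\hat z,s),\qquad\partial_z(H+E)\,z'=-\partial_s(H+E)+(\omega^{-2j-1}y_j')_j ,$$

where the second system is evaluated at $(z(s),s)$. The two matrices, and the two right sides, differ by $O(\Gamma\sqrt\omega)$. Hence

$$\|z'(s)-\hat z'(s)\|_\infty\le r^{O(r)}\sqrt\omega=o(1).$$

Finally, expanding the logarithm gives

$$|Z(\hat z)-\zeta_d|\le0.006,\qquad|Z(\hat z')-\zeta_d'|\le0.011|\zeta_d'|,\qquad\hat z_0'=0 .$$

The assertions follow from (15), after integrating over $[s_{k-1},s_k]$ for the last two. □

### 4.3 Counting Steps

**Lemma 4.3** *For the program (16)–(20), hypothesis (a) of Proposition 4.1 implies hypothesis (b).*

**Proof.** Under (a), at most $N$ iterations change $x$. Fix $k$, and let

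$$q_i(x)=p_i^{k-1}e^{c_kg_i(x)},\qquad S(x)=\sum_iq_i(x).$$

Every row of (16)–(19) has coefficient at least $1$ on $x_0$. Coordinates $0$ and $D+1$ of (7), together with (21), therefore give $S(x^k)\le13$.

At an inner iterate, let $Q=\operatorname{diag}(q)$ and

$$\xi=\big(A^\top QA+(\mu/c_k)I\big)^{-1}A^\top q .$$

This vector minimizes $\sum_iq_i((A\xi)_i-1)^2+(\mu/c_k)\|\xi\|^2$. The minimum value is $S-\langle\xi,A^\top q\rangle$, so $\langle\xi,A^\top q\rangle\le S$.

The entries of $A$ have $O(r^2)$-bit numerators over a common $O(r^2)$-bit denominator. Lemma 2.2 and Cramer's rule give $|\langle\xi,\nabla f\rangle|\le\chi$, where $13\le\chi=2^{O(r^3)}$ is independent of $q$, $\mu$ and $c_k$.

A step (13) changes the numbers $\log q_i$ by a vector $w$ satisfying

$$\langle q,w\rangle=-t\langle\xi,\nabla f+A^\top q\rangle\ge-N(\chi+S).$$

By Jensen's inequality, $\log S$ decreases by at most $N(1+\chi/S)$. Consequently, $\log\max\{S,\chi\}$ decreases by at most $2N$ per step. At most $N$ steps lead from $x^{k-1}$ to $x^k$, so

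$$\log S(x^{k-1})\le\log\chi+2N^2\le3N^2.\qquad\square$$

**Proof of Proposition 4.1.** By Lemma 4.3, we may assume (b). The last coordinate of (7) reads

$$z_{D+1}^k=\log\frac{12+y_{D+1}^k}{1+e^{s_k}}. \tag{22}$$

In particular, $z_{D+1}^k>\log3>1$ whenever $k\ge1$ and $s_k\le1$.

For $1\le l\le K$, let $\pi(l)$ be the last index $k<l$ with $x^k\ne x^{k-1}$, or $0$ if there is none. We claim that

$$\vartheta_l-\vartheta_{\pi(l)}\le3/2. \tag{23}$$

The chain $l>\pi(l)>\pi(\pi(l))>\dots>0$ has at most $N+1$ links. So if (23) holds up to $l$, then $2N(e^{s_l}-1)\le\frac32(N+1)$, and hence $s_l\le1$.

We prove (23) by induction on $l$. Put $k=\pi(l)$ and $\bar z=z^k+(s_l-s_k)x^k$. By (7), the bound in (b) at iteration $l$ says that

$$A\bar z-s_lb\le3N^2\,\mathbf 1. \tag{24}$$

If $k=0$, then $\bar z=0$, and row (19) gives $s_l\le3N^{-4}$. This applies in particular to $l=1$. If $k=1$, then $\bar z=(s_l/s_1)z^1$, and the first row of (20) gives $s_l\le3N^2s_1\le9N^{-2}$. In both cases, (23) holds for large $r$.

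Suppose $k\ge2$. Let $\beta=\vartheta_k-\vartheta_{k-1}$, so that $c_k\le\beta\le3/2$ by the induction hypothesis. Put $\tau=(s_l-s_k)/c_k$ and $a=\tau\beta$. Then $\bar z=z^k+\tau(z^k-z^{k-1})$.

By rows (18) of (24) and Lemma 4.2, the real and imaginary parts of $Z(\bar z)$ have absolute value at most $\frac32\log2+o(1)(1+a)$. Therefore

$$|Z(\bar z)|\le1.48+0.01a .$$

On the other hand, $2\sin(\beta/2)\ge0.9\beta$, so

$$\big|e^{\mathrm i\vartheta_k}+\tau(e^{\mathrm i\vartheta_k}-e^{\mathrm i\vartheta_{k-1}})\big|^2=1+2\tau(1-\cos\beta)+4\tau^2\sin^2(\beta/2)\ge1+0.81a^2 .$$

Using Lemma 4.2 again, we obtain

$$\sqrt{1+0.81a^2}\le1.49+0.03a,$$

which forces $a<1.4$. Since $\beta\ge\vartheta_{k-1}c_k$, it follows that $s_l-s_k\le1.4/\vartheta_{k-1}$. Now $\vartheta_{k-1}\ge2N$ and $\vartheta_k\le\vartheta_{k-1}+3/2$, so

$$\vartheta_l-\vartheta_k=\vartheta_k(e^{s_l-s_k}-1)\le1.4+o(1).$$

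This proves (23). Hence $s_k\le1$ for all $k\le K$.

By (22), the multiplier of $x_{D+1}\le0$ exceeds $3$. By complementary slackness, it is zero in every dual solution. Also $z_{D+1}^k/s_k>1$, so every ergodic iterate, including $x^1$, violates $x_{D+1}+1\le0$ by more than $2$. For $k\ge2$, (21) and (22) give

$$x_{D+1}^k=\frac{z_{D+1}^k-z_{D+1}^{k-1}}{c_k}\ge-\frac e{1+e}-o(1)\ge-\frac34 .$$

Thus $x^k$ violates the same constraint by at least $1/4$. □

The Newton step count in Proposition 4.1 is specific to the exponential kernel and the warm start $x^{k-1}$. It does not cover unrestricted line searches, other starting points for the subproblems, primal proximal terms, or penalties continued quadratically for large arguments. We have not determined the corresponding complexity of the quadratic and cubic methods with a common stepsize.

## 5 Extension to Semidefinite Constraints

Replace the constraints of (1) by $G(x)\preceq0$, where $G(x)$ is a symmetric $m\times m$ matrix. Assume that its entries are polynomials of degree at most two and that its quadratic part takes positive semidefinite values. Affine maps $G$ are included.

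The Lagrangian is $L(x,P)=f(x)+\operatorname{tr}(PG(x))$. With $P=P^{k-1}\succ0$, replace (4)–(5) by

$$\phi_k(x)=f(x)+\frac1{\gamma_k}\operatorname{tr}\psi\big(\gamma_kP^{1/2}G(x)P^{1/2}\big),$$

$$P^k=P^{1/2}\psi'(u^k)P^{1/2},\qquad u^k=\gamma_kP^{1/2}G(x^k)P^{1/2},$$

where scalar functions act on eigenvalues. Start from $P^0=UI$.

**Proposition 5.1** *Proposition 3.4 and Corollary 3.5 hold for this method. In their statements, $|g_i(x)|$ is replaced by the spectral norm of $G(x)$, the vector $\mathbf 1$ by $I$, and vector inequalities by the semidefinite order. The perturbed constraint is $G(x)-\frac\epsilon2I\preceq0$.*

**Proof.** We check each place where Section 3 uses coordinates. Use Frobenius norms for $u$ and $v$. At a pair $(x,P)$, put $T=(\gamma P)^{1/2}$ and write

$$TG(x+d)T=v+\mathcal Ad+\tfrac12\mathcal Q(d,d),$$

where $\mathcal A$ is linear and $\mathcal Q$ is symmetric bilinear with $\mathcal Q(d,d)\succeq0$. The local norm is given by

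$$|d|^2=\langle d,Q_0d\rangle+\operatorname{tr}\mathcal Q(d,d)+\|\mathcal Ad\|^2 .$$

The Frobenius norm of a positive semidefinite matrix is at most its trace. Hence $\|\mathcal Q(d,d)\|\le|d|^2$, and polarization gives $\|\mathcal Q(d,w)\|\le|d||w|$.

*Lemma 3.2.* Let $u=TG(x+d)T$, and express $Y=\mathcal Aw+\mathcal Q(d,w)$ in an orthonormal eigenbasis of $u$. The formula for the derivative of a matrix function [4, Theorem V.3.3] gives

$$\langle w,\nabla^2\Phi(d)w\rangle=\langle w,Q_0w\rangle+\operatorname{tr}\big(\psi'(u)\mathcal Q(w,w)\big)+\sum_{i,j}\tau_{ij}Y_{ij}^2 .$$

Here $\tau_{ij}$ is the divided difference of $\psi'$ at the $i$th and $j$th eigenvalues of $u$. For $|d|\le4\delta$, we have $\tau_{ij}=1+O(\delta)$, so the expression equals $(1+O(\delta))|w|^2$, as in (10).

The next scaling matrix is $OV^{1/2}T$, where $V=(1+\alpha)\psi'(u^k)$ and $O$ is orthogonal. The new scaled quantities therefore have the same norms and traces as those obtained by the congruence $Y\mapsto V^{1/2}YV^{1/2}$. This gives $M_k\succeq M_{k-1}/2$ and the bound $3\|u^k\|$ for the new $v$. The remaining estimates are unchanged, with traces in place of sums.

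*Lemma 3.3.* Use $\sigma=-TG(x^*)T\succeq0$ and the identity $\mathcal Ae=-v-\sigma-\frac12\mathcal Q(e,e)$. With traces in the definition of $W$, we again have $\|\mathcal Ae\|\le\|v\|+W$.

*Proposition 3.4.* The initial estimates are unchanged. Applying (6) to eigenvalues replaces (12) by

$$(P^j)^{-1}\preceq(1+3\|u^j\|^2)(P^{j-1})^{-1}-\gamma_jG(x^j).$$

Step 1 then gives $U(P^j)^{-1}\preceq e^BI$. In Step 2, use $R_j=\operatorname{tr}(P^*(P^j)^{-1})$ and the identity

$$\operatorname{tr}\log\psi'(u^j)=\log\det P^j-\log\det P^{j-1}.$$

Step 3 is unchanged.

*Corollary 3.5.* The same strictly feasible point gives a KKT pair and bounds the trace of its multiplier. The Lipschitz estimate applies to $\langle w,G(\cdot)w\rangle$ for every unit vector $w$. □
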